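\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Q}{\pmb{Q}}
\newcommand{\Mn}{\mathsf{M}}
\newcommand{\Cy}{\mathsf{C}}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Lg}{\operatorname{Lg}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\title{The sample complexity of the characteristic triplet:\\
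Rational-infinitely divisible mixtures of discrete and absolutely continuous distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many observations are needed to recover the characteristic triplet of a rational-infinitely divisible distribution with a non-zero discrete part and no singular continuous part. The answer involves two numbers: a lower bound $\tau$ for the modulus of the characteristic function, and an upper bound $\Lambda$ for the total variation of the finite part of the quasi-L\'evy measure. We construct an estimator that uses neither of them. For $n\ge 2000\Lambda/\tau^2$, it finds the drift and the index exactly, except with probability $O(e^{-cn\tau^2})$. Its mean squared error is $O(1/(n\tau^2))$, both for the finite part of the measure in $H^{-1}$ and for its atoms in $\ell^2$. No moments, smoothness or separation of atoms are assumed. If $\tau\le1/4$ and $\Lambda$ exceeds a constant multiple of $\log(1/\tau)$, the sample size and the rate are both optimal up to absolute constants. For $\tau>1/3$, another estimator removes the dependence on $\Lambda$. The main tool is an inequality for conjugate functions. Computational efficiency is not addressed.
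\end{abstract}

\section{Introduction}

A probability measure $\mu$ on $\R$ is called rational-infinitely divisible, or quasi-infinitely divisible, if $\mu*\mu_2=\mu_1$ for some infinitely divisible $\mu_1,\mu_2$. The systematic study of this class, denoted by $\Q$, began with Lindner, Pan and Sato \cite{LPS}. The characteristic function $\phi$ of $\mu\in\Q$ obeys the L\'evy\,--\,Khintchine formula with a signed measure $\nu$, the quasi-L\'evy measure.

The best understood members of $\Q$ are the mixtures
\begin{equation}\label{model}
\mu=\w\mu_d+(1-\w)\mu_{ac},\qquad \w\in(0,1],
\end{equation}
with discrete $\mu_d$ and absolutely continuous $\mu_{ac}$. Such a mixture lies in $\Q$ exactly when $\inf|\phi|>0$ (Berger and Kutlu \cite{BK}, extending \cite{AK,Berger,LPS}). A singular component requires an additional condition, see Khartov \cite{Khartov}. A mixture \eqref{model} from $\Q$ is described by a drift $\gamma\in\R$, an index $r\in\Z$, and a finite signed measure, which is what remains of $\nu$ after the term $re^{-|x|}x^{-1}dx$ is removed. The drift and the index record how $\phi$ winds around the origin.

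Statistical inference for this model was initiated by Panov and Ryabchenko \cite{PR}. They assume finitely many separated atoms, a bounded density with bounded derivative, a finite fourth moment and a finite measure $x^2|\nu|$. They estimate $x^2\nu$ and its discrete part in $H^{-1}$ at the rates $n^{-1/4}$ and $n^{-1/6}$, up to logarithms. As in the infinitely divisible case \cite{BR,NR}, their method works with $(\log\phi)''$, which avoids the choice of a branch of the logarithm but removes the drift. For compound Poisson laws, parametric rates are known from Buchmann and Gr\"ubel \cite{BG}, Nickl and Rei\ss{} \cite{NiR}, and Coca \cite{Coca}. The last paper follows the logarithm of the empirical characteristic function continuously, under a logarithmic moment condition and regularity conditions on the jumps.

These results leave open which features of a distribution from $\Q$ determine the difficulty of estimating its triplet, and what the negative part of $\nu$ costs. We answer both questions.

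\subsection{Contribution}

Suppose that $|\phi|\ge\tau$ and that the finite part of $\nu$ has total variation at most $\Lambda$. Every mixture \eqref{model} from $\Q$ satisfies these conditions for some $\tau>0$ and $\Lambda<\infty$, and we impose no others.
\begin{enumerate}
\item A sample of size $n\ge2000\Lambda/\tau^2$ suffices (Theorem~\ref{thm1}). One estimator, with no tuning parameters, recovers $\gamma$ and $r$ exactly with probability at least $1-90e^{-n\tau^2/180}$. Its mean squared error for the measure and for its atoms is $O(1/(n\tau^2))$, with a constant free of $\Lambda$.
\item This is optimal when $\tau\le1/4$ and $\Lambda\ge C_1\log(1/\tau)$ (Theorem~\ref{thm2}). For $n\le\Lambda/(2000\tau^2)$, no estimator finds the drift reliably, and the minimax risk for the measure is bounded below by an absolute constant. For larger $n$ it is at least of order $1/(n\tau^2)$.
\item The lower bound needs a restriction on $\tau$. For $\tau>1/3$ the rate $n^{-1/2}$ is attained, in probability, uniformly in $\Lambda$ (Theorem~\ref{thm3}).
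\end{enumerate}
Thus, in the range of the second item, the sample complexity is of order $\Lambda/\tau^2$. Across this threshold the risk falls from at least a constant to order $1/\Lambda$. The linear dependence on $\Lambda$ does not come from continuity in the usual distances. Indeed, two distributions with different drifts can be within $e^{-c\Lambda}$ in Kolmogorov distance (Section~\ref{ex2}).

We do not determine the dependence on $\Lambda$ for $1/4<\tau\le1/3$. Our main estimator is defined by an optimization problem, for which we give no efficient algorithm.

\subsection{Structure}

Section~\ref{prelim} fixes the notation and the class of distributions. Section~\ref{upper} presents the estimator and its rates, and Section~\ref{lower} treats optimality. Two examples are given in Section~\ref{examples}. Section~\ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

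We write $\F[\eta](u)=\int e^{iux}\eta(dx)$, and $\Log$ for the principal logarithm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Almost periodic functions and mean values}

For a bounded function $f$ on $\R$ put
\[
\Cy_y[f]=\frac1\pi\int_\R f(u)\,\frac{y\,du}{y^2+u^2}\quad(y>0),\qquad
\Mn[f]=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Tf(u)\,du .
\]
The Cauchy density is a mixture of symmetric uniform densities. Hence $\Cy_y[f]\to\Mn[f]$ as $y\to\infty$ whenever $\Mn[f]$ exists.

Let $\W$ be the set of bounded continuous functions $f=f_0+f_1$, where $f_0$ is almost periodic in Bohr's sense and $\Mn[|f_1|^2]=0$. A locally Lipschitz function of finitely many elements of $\W$ is again in $\W$. Every $f\in\W$ has a mean value, which is the same over both half-lines. By Wiener's theorem, $\F[\eta]\in\W$ for every finite signed measure $\eta$, and
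\begin{equation}\label{atoms}
\eta\{x\}=\Mn\bigl[\F[\eta](u)e^{-iux}\bigr],\qquad x\in\R .
\end{equation}
We use \eqref{atoms} to define the atoms of any tempered distribution $\eta$ with $\F[\eta]\in\W$. Errors are measured by
\[
\|\eta\|_{H^{-1}}^2=\frac1{2\pi}\int_\R\frac{|\F[\eta](u)|^2}{1+u^2}\,du=\frac12\Cy_1\bigl[|\F[\eta]|^2\bigr],
\qquad
\|\eta\|_d^2=\sum_{x\in\R}|\eta\{x\}|^2=\Mn\bigl[|\F[\eta]|^2\bigr].
\]
The last equality is Parseval's. Throughout, $\|\cdot\|$ stands for either of these two losses.

\subsection{Rational-infinitely divisible distributions}

By a \emph{triplet} we mean $\theta=(\gamma,r,\eta)$, where $\gamma\in\R$, $r\in\Z$, and $\eta$ is a finite signed measure with $\eta(\R)=0$. Put
\begin{equation}\label{LK}
\psi_\theta(u)=i\gamma u+2ir\arctan u+\F[\eta](u),\qquad \phi_\theta=e^{\psi_\theta},
\end{equation}
and
\[
\tau(\theta)=\inf_{u\in\R}|\phi_\theta(u)|,\qquad \Lambda(\theta)=|\eta|(\R\setminus\{0\}).
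\]
Formula \eqref{LK} is the L\'evy\,--\,Khintchine formula $\psi_\theta(u)=i\gamma u+\int(e^{iux}-1)\nu(dx)$ with
\[
\nu(dx)=\eta(dx)+r\,\frac{e^{-|x|}}{x}\,dx\qquad\text{on }\R\setminus\{0\}.
\]
The function $\psi_\theta$ determines $\theta$, since $\arctan\notin\W$. Note also that $\phi_\theta\in\W$ and $|\F[\eta]|\le2\Lambda(\theta)$. In particular, $e^{-2\Lambda(\theta)}\le\tau(\theta)\le1$.

\begin{proposition}[{\cite[Theorem~2.2]{BK}}]\label{prop}
A distribution of the form \eqref{model} belongs to $\Q$ if and only if $\inf|\phi|>0$. In this case $\phi=\phi_\theta$ for some triplet $\theta$.
\end{proposition}

For $\tau\in(0,1]$ and $\Lambda\in(0,\infty]$, let $\Q(\tau,\Lambda)$ be the class of probability measures with $\phi=\phi_\theta$, where $\tau(\theta)\ge\tau$ and $\Lambda(\theta)\le\Lambda$. By Proposition~\ref{prop}, the classes with finite $\Lambda$ cover all mixtures \eqref{model} from $\Q$. They also cover some distributions with a singular part, for instance all compound Poisson laws.

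\section{Inference for the characteristic triplet}\label{upper}

Let $X_1,\dots,X_n$ be independent with distribution $\mu$. Denote their empirical measure by $\widehat\mu$, and put $\widehat\phi=\F[\widehat\mu]$.

\subsection{The ideas behind the estimator}

\begin{enumerate}
\item The difficulty lies in the branch of $\log\widehat\phi$. In general, $\widehat\phi$ is uniformly consistent only on intervals of length $e^{o(n)}$, see \cite{CT}. Since we have no control of the scale of $\mu$, even a fixed interval may be too long. One spurious turn of $\widehat\phi$ around the origin shifts its continuous logarithm by $2\pi i$ at all larger frequencies.
\item On the other hand, the proportion of frequencies at which $|\widehat\phi-\phi|\ge\tau/4$ is only about $e^{-cn\tau^2}$. This holds for every $\mu$.
\item The phase of $\phi_\theta$ cannot make a full turn within so small a set. For $\gamma=r=0$, its conjugate function is bounded by $\Lambda(\theta)$. This forces a change of branch to occupy a proportion at least $e^{-C\Lambda}$ of the frequencies it affects (Lemma~\ref{rigid}). Comparing the two exponents gives the condition $n\tau^2\ge C\Lambda$.
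\end{enumerate}
We therefore fit a triplet of moderate total variation under a loss that penalizes large deviations exponentially. The fit is then used to choose the branch.

\subsection{Estimation approach}

Call a triplet \emph{admissible} if $\Lambda(\theta)\le n\tau(\theta)^2/2000$. It need not correspond to a probability measure. Define
\begin{equation}\label{Rn}
R_n(\theta)=(\Cy_1+\Mn)\Bigl[\exp\Bigl\{\frac n8\,|\widehat\phi-\phi_\theta|^2\Bigr\}\Bigr].
\end{equation}
Let $\widetilde\theta=(\widehat\gamma,\widehat r,\widetilde\eta)$ be an admissible triplet at which $R_n$ is within $1$ of its infimum over admissible triplets. A universally measurable choice exists by the Jankov\,--\,von Neumann theorem, and the bounds below do not depend on the choice.

For $z\in\C$ let $\Lg z=\Log z^*$, where $z^*$ is the point of the disc $\{|z^*-1|\le1/2\}$ nearest to $z$. The estimate $\widehat\eta$ is defined by
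\begin{equation}\label{etahat}
\F[\widehat\eta]=\F[\widetilde\eta]+\Lg\bigl(\widehat\phi/\phi_{\widetilde\theta}\bigr).
\end{equation}
Since $\Lg$ is Lipschitz, the right-hand side belongs to $\W$.

\subsection{Convergence rates}

\begin{theorem}\label{thm1}
Let $\mu\in\Q(\tau,\Lambda)$ have triplet $(\gamma,r,\eta)$, and let $n\ge2000\Lambda/\tau^2$. Then
\begin{equation}\label{exact}
\P\bigl\{(\widehat\gamma,\widehat r)\ne(\gamma,r)\bigr\}\le90\,e^{-n\tau^2/180}.
\end{equation}
Moreover, for both losses,
\begin{equation}\label{rate}
\E\|\widehat\eta-\eta\|^2\le\frac{C}{n\tau^2},\qquad
\E\|\widehat\eta-\eta-\xi_n\|^2\le\frac{C}{(n\tau^2)^2},
\end{equation}
where $\F[\xi_n]=(\widehat\phi-\phi)/\phi$ and $C$ is an absolute constant.
\end{theorem}

\begin{remark}
The term $\xi_n$ is an average of independent bounded elements of $H^{-1}$. Hence, for every mixture \eqref{model} from $\Q$, the error $\sqrt n(\widehat\eta-\eta)$ has a Gaussian limit in $H^{-1}$, and
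\[
n\E\|\widehat\eta-\eta\|_{H^{-1}}^2\to\tfrac12\Cy_1\bigl[|\phi|^{-2}-1\bigr],\qquad
n\E\|\widehat\eta-\eta\|_d^2\to\Mn\bigl[|\phi|^{-2}-1\bigr].
\]
The target in \cite{PR} is $x^2\nu$, which in our class may have infinite total variation. After multiplication by a smooth compactly supported cut-off, Theorem~\ref{thm1} gives the rate $n^{-1/2}$ in probability for that target as well.
\end{remark}

\begin{remark}
If $r=0$, then $\nu(\R)=-\eta\{0\}=-\Mn[\log|\phi|]\le\log(1/\tau)$. Therefore
\[
\Lambda(\theta)\le2\nu^-(\R)+\log(1/\tau),
\]
where $\nu^-$ is the negative part of $\nu$. In this sense each unit of negative mass costs at most $C\tau^{-2}$ observations.
\end{remark}

\begin{remark}
A rational-infinitely divisible distribution on $\Z^d$ has a drift in $\Z^d$ and a finite quasi-L\'evy measure on $\Z^d$, see \cite{BL}. The scalar product with a vector having rationally independent coordinates embeds $\Z^d$ into $\R$ and preserves $\tau$ and $\Lambda$. Thus the bounds for the drift and for the $\ell^2$ error hold on $\Z^d$, with no dependence on $d$.
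\end{remark}

\section{Optimality}\label{lower}

\subsection{Lower bounds}

The constraint $|\phi|\ge\tau$ is automatic unless $\Lambda>\frac12\log(1/\tau)$. The next theorem covers this range up to the value of the constant, provided $\tau\le1/4$.

\begin{theorem}\label{thm2}
There are absolute constants $c,C_1>0$ such that the following holds for $\tau\le1/4$ and $\Lambda\ge C_1\log(1/\tau)$. The infima are taken over all estimators, and the suprema over the distributions in $\Q(\tau,\Lambda)$ supported on $\Z$.

(i) If $n\le\Lambda/(2000\tau^2)$, then for both losses
\[
\inf_{\check\gamma}\sup_\mu\P\{\check\gamma\ne\gamma\}\ge\frac13,\qquad
\inf_{\check\eta}\sup_\mu\E\|\check\eta-\eta\|^2\ge c .
\]

(ii) If $n\ge\Lambda/(2000\tau^2)$, then for both losses
\[
\inf_{\check\eta}\sup_\mu\E\|\check\eta-\eta\|^2\ge\frac{c}{n\tau^2}.
\]
\end{theorem}

In particular, the condition $|\phi|\ge1/4$ alone does not permit uniformly consistent estimation, even for integer-valued data.

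\subsection{The case $\tau>1/3$}

\begin{theorem}\label{thm3}
For every $\tau\in(1/3,1]$ there are constants $c_\tau,C_\tau>0$ and estimators $\check\gamma,\check\eta$, depending on $\tau$, with the following property. Every $\mu\in\Q(\tau,\infty)$ has index $r=0$, and for each $n$ there is an event $\A_n$ such that, for both losses,
\[
\P(\A_n)\ge1-2e^{-c_\tau n},\qquad \check\gamma=\gamma\ \text{ on }\A_n,\qquad
\E\bigl[\|\check\eta-\eta\|^2\,\I_{\A_n}\bigr]\le C_\tau/n .
\]
\end{theorem}

\section{Examples}\label{examples}

\subsection{A contaminated Poisson distribution}

Let $\mu=\w\,\mathrm{Pois}(\lambda)+(1-\w)\mu_e$, and assume that $\varkappa=e^{2\lambda}(1-\w)/\w<1$. The case of exponential $\mu_e$ is studied in \cite{PR}. For an arbitrary distribution $\mu_e$ we have
\[
\phi(u)=\w\exp\{\lambda(e^{iu}-1)\}\bigl(1+\F[\xi](u)\bigr),\qquad |\xi|(\R)\le\varkappa .
\]
The logarithmic series shows that $\mu\in\Q(\tau,\Lambda)$ with $\tau=\w e^{-2\lambda}(1-\varkappa)$ and $\Lambda=\lambda-\log(1-\varkappa)$. Theorem~\ref{thm1} therefore holds uniformly over all $\mu_e$, including singular and heavy-tailed ones.

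\subsection{Close distributions with different drifts}\label{ex2}

Let $M\ge2$ and $q=1-1/M$. Consider the distributions with generating functions
\[
P_0(w)=\frac13+\frac23\cdot\frac{1-q}{1-qw^2},\qquad
P_1(w)=\frac13+\frac23\cdot\frac{(1-q)w}{1-qw^2}.
\]
Their Kolmogorov distance is $2/(3M)$. In the closed unit disc $\Re P_0\ge1/3$. For $w=e^{iu}$, write $3P_1=1+2z$. Then $\Re(1/z)=\cos u$, so that
\[
|3P_1|^2=1+4|z|^2(1+\cos u)\ge1 .
\]
The numerator $1+2(1-q)w-qw^2$ of $3P_1$ has one root in $(-1,0)$ and one in $(1,\infty)$. By Lemma~\ref{rational} below, both distributions lie in $\Q(1/3,C\log M)$, and their drifts are $0$ and $1$.

Hence an argument using only that the fit is within $n^{-1/2}$ of the data in Kolmogorov distance would need $n\ge e^{c\Lambda}$. Further, the proof of Theorem~\ref{thm3} identifies the drift from any distribution close enough to $\mu$ in this distance. The example shows that $1/3$ is the exact limit of that property.

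\section{Proofs}\label{proofs}

\subsection{Some results for empirical processes and conjugate functions}

\begin{lemma}\label{hoeff}
For every distribution $\mu$ and every $u\in\R$, we have $\E\exp\{n|\widehat\phi(u)-\phi(u)|^2/8\}\le5$.
\end{lemma}

\begin{proof}
Apply Hoeffding's inequality to the real and imaginary parts. This gives $\P\{|\widehat\phi(u)-\phi(u)|>x\}\le4e^{-nx^2/4}$. The expectation is therefore at most $1+\int_0^\infty4e^{y}e^{-2y}dy=5$.
\end{proof}

The next lemma is the key step. Part (i) adapts the argument of Helson and Szeg\H{o} \cite{HS}, in which a phase is completed to an analytic function. Part (ii) uses the superharmonic method for conjugate functions, see Ess\'en \cite{Essen}. It can be viewed as a stable form of the theorem of Stein and Weiss \cite{SW} on the exponential tails of the conjugate of an indicator.

\begin{lemma}\label{rigid}
Let $\theta=(\gamma,r,\eta)$ be a triplet with $\Lambda(\theta)\le\ell$, and put $v=\Im\psi_\theta$. Let $g\in\W$ be non-negative, with $g(u)\ge1$ whenever $\cos v(u)\le1/2$.

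(i) If $(\gamma,r)\ne(0,0)$, then $\Cy_1[g]+\Mn[g]\ge e^{-2\ell}/3$.

(ii) If $\gamma=r=0$, then $\Cy_y\bigl[\I\{|v|>\pi/3\}\bigr]\le3e^{\ell}\,\Cy_y[g]$ for every $y>0$.
\end{lemma}

\begin{proof}
For $\Im\zeta\ge0$ put
\[
F(\zeta)=-i\int_{\R\setminus\{0\}}\sign(x)\,e^{i\zeta|x|}\,\eta(dx).
\]
This function is continuous in the closed upper half-plane and holomorphic inside, and $|F|\le\ell$. Moreover,
\[
\Re F(u)=\Im\F[\eta](u)\quad(u\in\R),\qquad \Re F(iy)=0\quad(y>0).
\]
Recall that $\Cy_y$ is integration against harmonic measure at the point $iy$.

(i) Let
\[
W(\zeta)=e^{i\gamma\zeta+iF(\zeta)},\qquad B(\zeta)=\frac{1+i\zeta}{1-i\zeta}.
\]
On the real line $B(u)=e^{2i\arctan u}$, so $B^rW=|W|e^{iv}$, and $e^{-\ell}\le|W|\le e^{\ell}$. Considering separately the cases $\cos v>1/2$ and $\cos v\le1/2$, we get
\begin{equation}\label{reW}
\Re(B^rW)\ge\tfrac12e^{-\ell}-\tfrac32e^{\ell}g\qquad\text{on }\R .
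\end{equation}
The hypotheses do not change when $\theta$ is replaced by $-\theta$. We may thus assume that either $\gamma>0$, or $\gamma=0$ and $r>0$.

If $\gamma>0$, then $W$ is bounded and holomorphic in the upper half-plane, and $\Cy_y[W]=W(iy)\to0$ as $y\to\infty$. Since $B(u)^r\to(-1)^r$ as $|u|\to\infty$, also $\Cy_y[B^rW]\to0$. Now \eqref{reW} gives $\Mn[g]\ge e^{-2\ell}/3$.

If $\gamma=0$ and $r>0$, then $B^rW$ is bounded and holomorphic, and vanishes at $\zeta=i$. Hence $\Cy_1[B^rW]=0$, and \eqref{reW} gives $\Cy_1[g]\ge e^{-2\ell}/3$.

(ii) For real $a,b$ define
\[
U(a+ib)=
\begin{cases}
0,&|a|\le\pi/3,\\
\min\bigl\{\tfrac12,\,-\sin(|a|-\pi/3)\cosh b\bigr\},&\pi/3\le|a|\le5\pi/3,\\
\tfrac12,&|a|\ge5\pi/3 .
\end{cases}
\]
Near the lines $|a|=\pi/3$, this is the minimum of $0$ and a harmonic function. Near the lines $|a|=5\pi/3$ it is constant, because $-\sin(4\pi/3)>1/2$. So $U$ is locally a minimum of two harmonic functions, and hence is continuous and superharmonic on $\C$.

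It follows that $U\circ F$ is bounded and superharmonic in the upper half-plane, and continuous up to the real line. Consequently,
\begin{equation}\label{super}
\Cy_y[U\circ F]\le U(F(iy))=0 .
\end{equation}
On the real line $\Re F=v$. Where $\pi/3\le|v|\le5\pi/3$, we have $g\ge1$ and $U\circ F\ge-e^{\ell}$. Therefore
\[
U\circ F\ge\tfrac12\I\{|v|>\pi/3\}-\tfrac32e^{\ell}g\qquad\text{on }\R .
\]
Together with \eqref{super}, this proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

\begin{enumerate}
\item The true triplet $\theta$ is admissible. Put $R=R_n(\theta)$. Lemma~\ref{hoeff} and bounded convergence give $\E R\le10$. Since $R\ge2$, we have $R_n(\widetilde\theta)\le2R$. Write $\widetilde\phi=\phi_{\widetilde\theta}$ and
\[
t=\max\{\tau(\theta),\tau(\widetilde\theta)\}\ge\tau,\qquad s=\frac{nt^2}{128},\qquad \ell=\frac s7 .
\]
Both triplets are admissible, so $\Lambda(\widetilde\theta-\theta)\le nt^2/1000\le\ell$. Define
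\[
g=e^{-s}\Bigl(e^{n|\widehat\phi-\phi|^2/8}+e^{n|\widehat\phi-\widetilde\phi|^2/8}\Bigr)\in\W,
\qquad \eps=\Cy_1[g]+\Mn[g]\le3Re^{-s}.
\]
Suppose that $g(u)<1$. Then $\phi(u)$ and $\widetilde\phi(u)$ are both at distance less than $t/4$ from $\widehat\phi(u)$. One of them has modulus at least $t$, so both have modulus greater than $t/2$. Thus
\begin{equation}\label{ratios}
|\widehat\phi/\phi-1|<\tfrac12,\qquad|\widehat\phi/\widetilde\phi-1|<\tfrac12\qquad\text{on }\{g<1\}.
\end{equation}
There both ratios have argument less than $\pi/6$ in absolute value. Hence $v=\Im(\psi_{\widetilde\theta}-\psi_\theta)$ satisfies $\cos v>1/2$ on $\{g<1\}$, and Lemma~\ref{rigid} applies to $\widetilde\theta-\theta$ and $g$.

\item If $(\widehat\gamma,\widehat r)\ne(\gamma,r)$, then $\eps\ge e^{-2\ell}/3$ by Lemma~\ref{rigid}(i). This implies
\[
9R\ge e^{5s/7}\ge e^{n\tau^2/180},
\]
and Markov's inequality gives \eqref{exact}.

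\item Put $D=\F[\widehat\eta-\eta]-\Lg(\widehat\phi/\phi)\in\W$. Since $|\Lg|\le\log2$, we have $|D|\le2\ell+2$ everywhere.

Assume first that $(\widehat\gamma,\widehat r)=(\gamma,r)$, and let $g(u)<1$ and $|v(u)|\le\pi/3$. By \eqref{etahat} and \eqref{ratios}, at this point
\[
D=\psi_{\widetilde\theta}-\psi_\theta+\Log(\widehat\phi/\widetilde\phi)-\Log(\widehat\phi/\phi).
\]
So $e^{D(u)}=1$ and $|\Im D(u)|\le2\pi/3$, which forces $D(u)=0$. By Lemma~\ref{rigid}(ii),
\[
\Cy_y\bigl[|D|^2\bigr]\le(2\ell+2)^2(1+3e^{\ell})\,\Cy_y[g],\qquad y>0 .
\]
Taking $y=1$ and letting $y\to\infty$, we obtain
\begin{equation}\label{Dbound}
(\Cy_1+\Mn)\bigl[|D|^2\bigr]\le4(2\ell+2)^2e^{2\ell}\eps .
\end{equation}
If $(\widehat\gamma,\widehat r)\ne(\gamma,r)$, then $3e^{2\ell}\eps\ge1$, so \eqref{Dbound} holds with $6$ in place of $4$. In both cases the left-hand side is at most $CRe^{-s/2}$. Therefore
\begin{equation}\label{ED}
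\E\,(\Cy_1+\Mn)\bigl[|D|^2\bigr]\le Ce^{-n\tau^2/256}.
\end{equation}

\item For all $z\in\C$ we have $|\Lg z|\le2|z-1|$ and $|\Lg z-(z-1)|\le5|z-1|^2$. By Lemma~\ref{hoeff}, uniformly in $u$,
\[
\E|\widehat\phi/\phi-1|^2\le\frac{C}{n\tau^2},\qquad \E|\widehat\phi/\phi-1|^4\le\frac{C}{(n\tau^2)^2}.
\]
Average these bounds with $\Cy_1$ and $\Mn$, and combine them with \eqref{ED}. This gives \eqref{rate}. \qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm2}}

We use the standard $\chi^2$ method for mixtures and Assouad's lemma, see \cite[Chapter~2]{Tsybakov}. If $\xi$ is a finite signed measure on $\Z$, then for both losses
\begin{equation}\label{periodic}
\|\xi\|^2\ge c\int_{-\pi}^{\pi}|\F[\xi](u)|^2du\ge c\,|\xi\{-1\}|^2 .
\end{equation}

\begin{lemma}\label{rational}
Let the generating function $P$ of a distribution $\mu$ on $\{0,1,\dots\}$ be a ratio of polynomials of degree at most $5$. Suppose that $|P|\ge\tau$ on the unit circle, and that $|P(w)|\le K$ for $|w|\le1+1/(2M)$, where $K,M\ge1$. Then
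\[
\mu\in\Q\bigl(\tau,\,10\log(8KM/\tau)\bigr).
\]
The index of $\mu$ is zero, its drift is the number of zeros of $P$ in the unit disc, and $-\eta\{-1\}$ is the sum of these zeros.
\end{lemma}

\begin{proof}
By Cauchy's estimate, $|P'|\le4KM$ for $|w|\le1+1/(4M)$. So all zeros and poles $w_k$ are at distance at least $\kappa=\tau/(4KM)$ from the unit circle. There are at most ten of them. For $w=e^{iu}$, the logarithm of $w-w_k$ is, up to a constant,
\[
iu-\sum_{j\ge1}\frac{w_k^j}{j}\,e^{-iju}\quad\text{if }|w_k|<1,\qquad
-\sum_{j\ge1}\frac{w_k^{-j}}{j}\,e^{iju}\quad\text{if }|w_k|>1 .
\]
In each series the moduli of the coefficients sum to at most $\log(2/\kappa)$. Adding the expansions for the zeros and subtracting those for the poles proves the lemma.
\end{proof}

\noindent\emph{Proof of (i).} Put $M=e^{\Lambda/20}$. By taking $C_1\ge2000$ large enough, we may assume that $M\ge\tau^{-8}$ and that $M$ exceeds any given absolute constant. All $O$-terms below have absolute constants.

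\begin{enumerate}
\item \emph{The hypotheses.} Let $q=1-1/M$, and let $\rho\{x\}=(1-q)q^x$, $x=0,1,\dots$ The generating function of $\rho$ is $z(w)=(1-q)/(1-qw)$. In the closed unit disc,
\begin{equation}\label{z}
\Re z(w)>0,\qquad|z(w)|\le\frac{2}{M|1-w|}.
\end{equation}
Consider the non-negative trigonometric polynomial
\[
h(x)=1-4\tau+2\tau(1-\sqrt2\cos x)^2=\sum_{|j|\le2}h_je^{ijx},
\qquad h_0=1,\quad h_{\pm1}=-2\sqrt2\,\tau,\quad h_{\pm2}=\tau .
\]
For $\alpha\in[\pi/8,\pi/4]$ let $\rho_\alpha\{x\}=\rho\{x\}h(\alpha x)/Z_\alpha$. By \eqref{z}, the normalizing constant is $Z_\alpha=1+O(1/M)$. With $a=1.02\,\tau$, put
\[
\mu_*=a\delta_0+(1-a)\rho,\qquad\mu_\alpha=a\delta_0+(1-a)\rho_\alpha .
\]
The corresponding generating functions are
\[
P_*=a+(1-a)z,\qquad P_\alpha(w)=a+\frac{1-a}{Z_\alpha}\sum_{|j|\le2}h_j\,z(we^{ij\alpha}).
\]

\item \emph{Modulus and winding number.} We have $\Re P_*\ge a$ in the closed disc. To study $P_\alpha$, split the unit circle into five arcs. The $j$th arc contains $e^{-ij\alpha}$ at angular distance at least $\pi/16$ from its ends. Put
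\[
Q_j(w)=a+(1-a)h_jz(we^{ij\alpha}).
\]
By \eqref{z}, $P_\alpha=Q_j+O(1/M)$ on the $j$th arc, and $Q_j=a+O(1/M)$ off it.

As $w$ runs over the unit circle, $Q_j$ runs once, counterclockwise, over a circle. A diameter of this circle has the real endpoints $a+O(1/M)$ and $b_j=a+(1-a)h_j$. For $j=0,\pm2$ we have $b_j\ge a$. Since $a\le0.255$,
\[
b_{\pm1}\le(1.02-0.745\cdot2\sqrt2)\tau<-1.08\,\tau .
\]
The point of such a circle nearest to the origin is one of these endpoints. Hence $|Q_j|\ge a-O(1/M)$, and $|P_\alpha|\ge a-O(1/M)\ge\tau$ on the unit circle.

The curve $Q_j$ encloses the origin exactly when $j=\pm1$. The increment of $\arg P_\alpha$ along the $j$th arc differs by $O(1/(M\tau))$ from that of $\arg Q_j$ along the whole circle. So $P_\alpha$ has winding number $2$, and hence two zeros in the disc.

\item \emph{The triplets.} For $|w|\le1+1/(2M)$ we have $|z|\le2$, whence $|P_*|,|P_\alpha|\le13$. Since $10\log(104M/\tau)\le20\log M=\Lambda$, Lemma~\ref{rational} shows that $\mu_*,\mu_\alpha\in\Q(\tau,\Lambda)$. By \eqref{z}, in the disc
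\[
\Re P_\alpha(w)\ge a-C\tau\bigl(|z(we^{i\alpha})|+|z(we^{-i\alpha})|\bigr).
\]
Thus each of the two zeros is within $O(1/M)$ of $e^{i\alpha}$ or $e^{-i\alpha}$. Lemma~\ref{rational} gives
\begin{equation}\label{sep}
\gamma_*=0,\quad\eta_*\{-1\}=0,\qquad
\gamma_\alpha=2,\quad\eta_\alpha\{-1\}=-2\cos\alpha+O(1/M)\le-1 .
\end{equation}

\item \emph{The hypotheses cannot be distinguished.} Let $\alpha,\beta$ be independent and uniform on $[\pi/8,\pi/4]$. The $\chi^2$-divergence of the mixture $\E\rho_\alpha^{\otimes n}$ from $\rho^{\otimes n}$ equals $\E\,G(\alpha,\beta)^n-1$, where
\[
G(\alpha,\beta)=\sum_x\frac{\rho_\alpha\{x\}\rho_\beta\{x\}}{\rho\{x\}}
=\frac1{Z_\alpha Z_\beta}\sum_{|j|,|k|\le2}h_jh_k\,z\bigl(e^{i(j\alpha+k\beta)}\bigr).
\]
By \eqref{z}, $G(\alpha,\alpha)=1+18\tau^2+O(1/M)\le e^{19\tau^2}$. The Cauchy\,--\,Schwarz inequality then gives $0\le G(\alpha,\beta)\le e^{19\tau^2}$.

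Outside an event of probability $O(M^{-1/2})$, we have $M^{-1/2}\le|j\alpha+k\beta|\le\pi$ for all $(j,k)\ne(0,0)$. In that case $G(\alpha,\beta)=1+O(M^{-1/2})$. The assumption on $n$ yields $19n\tau^2\le\frac14\log M$ and $n\le M^{1/4}\log M$. So the divergence is at most
\[
e^{O(nM^{-1/2})}-1+O(M^{-1/2})e^{19n\tau^2}=O(M^{-1/4}\log M).
\]
Samples from $\mu_*$ and $\mu_\alpha$ arise from samples from $\rho$ and $\rho_\alpha$ by replacing each observation with $0$ with probability $a$. Hence, for large $M$, the two error probabilities of any test between $\mu_*^{\otimes n}$ and $\E\mu_\alpha^{\otimes n}$ sum to at least $2/3$. Both claims now follow from \eqref{sep} and \eqref{periodic}. \qed
\end{enumerate}

\noindent\emph{Proof of (ii).} Put $\lambda=\log(1/(2\tau))\ge\log2$. Since $C_1\ge2000$, we have $n\ge\lambda/\tau^2$. Consider the $2\pi$-periodic function
\[
\phi_*(u)=\exp\bigl\{-\lambda\min(1,2|u|/\pi)\bigr\},\qquad|u|\le\pi .
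\]
The triangle $(1-2|u|/\pi)_+$ has non-negative Fourier coefficients. So $\phi_*$ is the characteristic function of a compound Poisson distribution $\mu_*$ on $\Z$ with intensity at most $\lambda$. Moreover, $\phi_*\ge2\tau$, with equality for $\pi/2\le|u|\le\pi$.

The function $\phi_*$ is convex on $[0,\pi]$, and $\phi_*''\ge c\lambda^2$ on $(0,1/(4\lambda))$. Integrating by parts twice, we get
\[
\mu_*\{x\}=\frac1{\pi x^2}\int_{(0,\pi)}(1-\cos ux)\,d\phi_*'(u)\ge\frac{c_0}{\lambda},\qquad x\in\Z,\quad1\le|x|\le4\lambda,
\]
with an absolute constant $c_0>0$.

Let $J=\lceil\lambda\rceil\le2\lambda$ and $\eps=c_1(n\lambda)^{-1/2}$, where $c_1\le\min(c_0/2,1/4)$ is a small absolute constant. For $\sigma\in\{-1,1\}^J$ put
\[
\mu_\sigma=\mu_*+\eps\sum_{j=1}^J\sigma_j(\delta_{2j}-\delta_{-2j}).
\]
Since $\eps\le c_0/(2\lambda)$, this is a probability measure. Its characteristic function is $\phi_*+iS_\sigma$, where
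\[
S_\sigma(u)=2\eps\sum_{j=1}^J\sigma_j\sin2ju,\qquad|S_\sigma|\le\tau,\qquad|S_\sigma'|\le4\lambda\tau .
\]
The periodic function $\Log(1+iS_\sigma/\phi_*)$ is Lipschitz with constant $3\lambda$. By the Cauchy\,--\,Schwarz inequality and Parseval's identity, the moduli of its non-constant Fourier coefficients sum to at most $6\lambda$. Hence $\mu_\sigma\in\Q(\tau,7\lambda)\subset\Q(\tau,\Lambda)$, with zero drift and index.

For $\pi/2\le|u|\le\pi$ we have $\Im\F[\eta_\sigma]=\arctan(S_\sigma/(2\tau))$, and $S_\sigma$ has period $\pi$. So \eqref{periodic} gives
\[
\|\eta_\sigma-\eta_{\sigma'}\|^2\ge c\,\eps^2\tau^{-2}\,\#\{j:\sigma_j\ne\sigma'_j\}.
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, the $\chi^2$-divergence between $\mu_\sigma$ and $\mu_{\sigma'}$ is at most $16c_1^2/(c_0n)$. For small $c_1$, Assouad's lemma bounds the minimax risk from below by $cJ\eps^2\tau^{-2}\ge c/(n\tau^2)$. \qed

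\subsection{Proof of Theorem~\ref{thm3}}

The next lemma extracts finitely many atoms that inherit the lower bound on $|\phi|$. The idea is that of the profile decomposition of Ohrysko \cite{Ohrysko}, who used it to control convolution inverses when $\inf|\phi|>1/2$. We give a direct proof.

\begin{lemma}\label{core}
For every $\beta\in(0,1)$ there is $J(\beta)<\infty$ with the following property. For every distribution $\mu$ there is a set $A$ of at most $J(\beta)$ points such that $|\F[\I_A\mu]|\ge\inf|\phi|-3\beta$ on $\R$.
\end{lemma}

\begin{proof}
Let $p_1\ge p_2\ge\dots$ be the masses of the atoms $x_1,x_2,\dots$, with the list padded by zeros if necessary. Put $N=\lceil2\pi/\beta\rceil$, $j_0=1$ and $j_{k+1}=\lfloor2N^{j_k}/\beta^2\rfloor+1$. For some $k\le1/\beta$, the atoms with numbers in $(j_k,j_{k+1}]$ have total mass at most $\beta$. Let $A=\{x_1,\dots,x_{j_k}\}$, and let $\rho$ be $\mu$ with its first $j_{k+1}$ atoms removed.

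Consider the set $H$ of all $t$ with $|e^{itx}-1|\le\beta$ for every $x\in A$. Split the circle into $N$ equal arcs, and classify the points $t\in[0,T]$ by the arcs containing $e^{itx}$, $x\in A$. Differences of points in one class lie in $H$. So $H\cap[-T,T]$ has measure at least $TN^{-j_k}$.

On the other hand, for each fixed $u$, Wiener's theorem gives
\[
\Mn\bigl[|\F[\rho](u+\cdot)|^2\bigr]=\sum_{i>j_{k+1}}p_i^2\le\frac1{j_{k+1}}<\frac{\beta^2}{2N^{j_k}} .
\]
Hence $|\F[\rho](u+t)|\le\beta$ for some $t\in H$. For this $t$,
\[
|\F[\I_A\mu](u)|\ge|\F[\I_A\mu](u+t)|-\beta\ge|\phi(u+t)|-3\beta . \qedhere
\]
\end{proof}

Put $\eps=3\tau-1$, $J=J(\eps/24)$ and
\[
\A_n=\Bigl\{\sup_x|\widehat\mu\{x\}-\mu\{x\}|\le\frac{\eps}{8J}\Bigr\}.
\]
The Dvoretzky\,--\,Kiefer\,--\,Wolfowitz inequality \cite{Massart} gives $\P(\A_n)\ge1-2e^{-c_\tau n}$.

Choose a set $A$ of at most $J$ sample points such that $D=\F[\I_A\widehat\mu]$ satisfies $\inf|D|\ge\tau-\eps/4$. By Lemma~\ref{core}, such a set exists on $\A_n$. If there is none, let the estimators be zero.

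On $\A_n$ we have $\mu(A)\ge D(0)-\eps/8\ge\tau-3\eps/8$. Hence
\[
|\phi-D|\le1-\mu(A)+\eps/8\le1-\tau+\eps/2,
\]
and therefore
\[
|\phi|+|D|-|\phi-D|\ge3\tau-1-3\eps/4=\eps/4\qquad\text{on }\R .
\]
Consider the compact set of pairs $(z,w)$ with $|z|,|w|\le1$ and $|z|+|w|-|z-w|\ge\eps/4$. On it $z,w\ne0$ and $z/w$ is not a negative number. So there is a Lipschitz function $\Phi$ on $\C^2$, depending only on $\tau$, that equals $\Log(z/w)$ on this set.

Let $\log D$ be the continuous logarithm that is real at $0$. By Bohr's theorem on mean motions (see \cite{JT}), $\log D(u)=i\check\gamma u+f(u)$ with $\check\gamma\in\R$ and $f$ almost periodic. This defines $\check\gamma$. Define $\check\eta$ by
\[
\F[\check\eta]=f+\Phi(\widehat\phi,D).
\]
On $\A_n$, the function $\log D+\Phi(\phi,D)$ is a continuous logarithm of $\phi$ vanishing at $0$. So it equals $\psi_\theta$, that is,
\[
\psi_\theta(u)-i\check\gamma u=f(u)+\Phi(\phi(u),D(u)).
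\]
The right-hand side belongs to $\W$. Comparison with \eqref{LK} gives $\check\gamma=\gamma$ and $r=0$. The latter conclusion does not depend on the sample, and $\P(\A_n)>0$ for large $n$, so it always holds. Finally, on $\A_n$,
\[
|\F[\check\eta-\eta]|=|\Phi(\widehat\phi,D)-\Phi(\phi,D)|\le C_\tau|\widehat\phi-\phi| .
\]
Since $\E|\widehat\phi(u)-\phi(u)|^2\le1/n$, averaging with $\Cy_1$ and $\Mn$ completes the proof. \qed

\end{document}
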